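# A damping barrier for the Galerkin projection of port-Hamiltonian systems with given, sparse or low-rank Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Hamiltonian limits projection-based model order reduction of weakly damped port-Hamiltonian (pH) systems. Consider $m$-port models without direct dissipation at the ports. Suppose that their damping rate $\gamma$ tends to zero while their frequency responses converge uniformly on a band $\mathcal I$ to a limit with positive definite Hermitian part. Such a family has accurate pH approximations of bounded order. Nevertheless, every Galerkin projection that keeps the given Hamiltonian needs at least $(1-o(1))\,m|\mathcal I|\log(1/\varepsilon)/(2\pi\gamma)$ states to reach a reflection error $\varepsilon$. If all states have the same damping rate, interpolation at equispaced shifts attains this bound. A known remedy is to use the minimal solution of the Kalman-Yakubovich-Popov (KYP) inequality as the Hamiltonian, and Moser and Lohmann asked for sparse or low-rank approximations of it. We show that, in general, no such approximation that still solves the KYP inequality retains this benefit. For a sparse RCL network with $n$ states, the minimal solution yields an accurate model of order one. In contrast, any solution that is the sum of a matrix with $wn$ nonzero entries and a matrix of rank $p$ requires an order $r$ with $w(r+p)\ge cn$, where $c>0$ does not depend on $n$.

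## 1. Introduction

A port-Hamiltonian (pH) model describes a physical system by the energy it stores, the energy it dissipates and the power it exchanges through its ports. Such models are passive and remain so under power-preserving interconnection, which makes them natural building blocks for large networks [10]. When a component has too many states, model order reduction (MOR) replaces its full-order model (FOM) by a reduced-order model (ROM), which should be pH as well.

The simplest way to achieve this is a Galerkin projection in the energy inner product, because then every subspace yields a pH model. This mechanism underlies PRIMA [13], SPRIM [7], IRKA-PH [9] and the Rosenbrock framework of Moser and Lohmann for descriptor systems [12]. On standard benchmarks, however, such projections can be much less accurate than unstructured methods. The accuracy improves considerably if the physical energy is replaced by an extremal solution of the Kalman-Yakubovich-Popov (KYP) inequality [2,3,10,12]. Breiten, Morandin and Schulze [2] proved that an extremal solution minimizes their balancing error bound. Breiten and Unger [3] proved that the minimal solution $X_-$ gives the spectral factor with the smallest Hankel singular values. Neither result excludes that a better subspace would do equally well with the physical energy.

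This matters because $X_-$ is expensive to compute. In [12, Section 4.4], it is posed as an open problem to obtain efficient low-rank or sparse approximations of $X_-$, preferably from the sparse FOM matrices. We therefore ask: Is a change of the Hamiltonian really necessary, and if so, can a cheap one suffice? We prove the following.

1. If the frequency response varies slowly on the scale of the largest damping rate $\gamma$ and is not dominated by direct dissipation at the ports, then *every* subspace obeys an explicit lower bound of order $\gamma^{-1}\log(1/\varepsilon)$ on its dimension (Theorem 3.1).
2. For convergent families with uniform damping and no direct dissipation, this bound is asymptotically exact for each fixed tolerance, including its constant (Theorem 3.2).
3. For any asymptotically stable pH system, a low-rank change of the Hamiltonian must pay in rank for a reduced order below an effective bandwidth divided by $\gamma$. A similar bound holds for the number of sparse solves needed to certify a test basis (Theorem 4.3).
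4. There are sparse RCL networks for which $X_-$ gives an accurate ROM of order one, while every sparse plus low-rank KYP solution obeys $w(r+p)\ge cn$ (Theorem 5.1). For approximations that are themselves KYP solutions, the problem from [12] thus has a negative answer in general.

The idea behind the first result goes back to the matching limits of Bode and Fano [1,6]; see [4] for a recent use in resonator design. We need a version that is local in frequency and counts states. Sandberg, Delvenne and Doyle [14] gave upper bounds on the number of lossless states that imitate dissipation over a finite time. A Nyquist-type limit of rational Krylov methods is discussed in [5]. It concerns oscillatory responses, whereas our bounds apply even if the response is almost of first order. To the best of our knowledge, lower bounds of the present kind have not been published before.

Section 2 collects the required facts on pH systems. Section 3 treats projections with the given Hamiltonian, and Section 4 treats other Hamiltonians. We apply the results to an RCL network in Section 5 and conclude in Section 6.

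## 2. Preliminaries

For a square matrix $Y$, we write $\operatorname{Re}Y=(Y+Y^*)/2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For transfer functions, $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm and $\|f\|_2^2=\frac1{2\pi}\int\|f(i\omega)\|_F^2\,d\omega$.

### 2.1. Port-Hamiltonian systems

We consider real systems $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states, $m$ inputs, $m$ outputs and transfer function $H(s)=C(sI-A)^{-1}B+D$. The system is pH with Hamiltonian $\frac12x^Tx$ if its Rosenbrock system matrix has the form

$$
\mathcal P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix}
=s\begin{bmatrix}I&0\\0&0\end{bmatrix}+\Gamma+W,\qquad
\Gamma=-\Gamma^T,\quad W=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}\ge0 .
\tag{1}
$$

We call the eigenvalues $\gamma_1\ge\dots\ge\gamma_n$ of $R$ the *damping rates* and set $\gamma_j=0$ for $j>n$. For $x=(sI-A)^{-1}Bu$, the quadratic form of (1) gives the power balance

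$$
u^*\big(\operatorname{Re}H(s)\big)u=(\operatorname{Re}s)\|x\|^2+\begin{bmatrix}x\\u\end{bmatrix}^*W\begin{bmatrix}x\\u\end{bmatrix}.
\tag{2}
$$

**Remark 1.** A positive definite descriptor matrix $E$ is brought to the identity by a congruence, which merely relabels the subspaces. The damping rates are then the eigenvalues of $E^{-1}R$. For a pH descriptor system in staircase form, the framework of [12, Section 3] copies the improper part of the transfer function and projects a proper pH subsystem with $E>0$. Our results apply to this subsystem.

### 2.2. Hamiltonians and Galerkin projection

**Definition 2.1.** A matrix $X=X^T\ge0$ is *admissible* if it solves the KYP inequality

$$
\begin{bmatrix}-A^TX-XA&C^T-XB\\ C-B^TX&D+D^T\end{bmatrix}\ge0 .
\tag{3}
$$

For admissible $X$ and $V\in\mathbb R^{n\times r}$ with $V^TXV>0$, the ROM $\Sigma(X,V)$ is given by

$$
E_r=V^TXV,\quad A_r=V^TXAV,\quad B_r=V^TXB,\quad C_r=CV,
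$$

with transfer function $H_r(s)=C_r(sE_r-A_r)^{-1}B_r+D$.

Inequality (3) guarantees that $\Sigma(X,V)$ is pH whatever $V$ is. The choice $X=I$ keeps the given Hamiltonian. If $\operatorname{Re}\sigma>0$ and $(\sigma I-A)^{-1}Bb$ lies in the complex span of the columns of $V$, then $H_r(\sigma)b=H(\sigma)b$; see [9].

For asymptotically stable $A$, let $\mathcal O:\mathbb R^n\to L^2(0,\infty;\mathbb R^m)$ map $x$ to $Ce^{tA}x$, and let $\mathcal T$ be the input-output operator on $L^2(0,\infty;\mathbb R^m)$. The next lemma is classical.

**Lemma 2.2** [15]. *Let $A$ be asymptotically stable and $H\neq0$.*

*(i) Every admissible $X$ satisfies $\mathcal O^*\mathcal O\le2\|H\|_\infty X$.*

*(ii) If $\operatorname{Re}H(i\omega)\ge aI$ for some $a>0$ and all $\omega$, then $X_-=\mathcal O^*(\mathcal T+\mathcal T^*)^{-1}\mathcal O$ is the smallest admissible matrix.*

*Proof.* Integrating (3) along trajectories shows that

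$$
\tfrac12x^TXx\ \ge\ \sup_u\ -\langle u,\mathcal Ox+\mathcal Tu\rangle .
$$

The input $u=-\mathcal Ox/(2\|H\|_\infty)$ yields (i). The right-hand side is the available storage, which itself satisfies the dissipation inequality [15, Part I, Theorem 1]. In case (ii), it equals $\frac12x^TX_-x$, so $X_-$ solves (3). ∎

### 2.3. The reflection error

On a frequency band, we measure errors by the reflection that occurs when a port matched to the FOM is connected to the ROM. For $Y,Z\in\mathbb C^{m\times m}$ with $\operatorname{Re}Z>0$ and $\operatorname{Re}Y\ge0$, let

$$
\Theta_Z(Y)=(\operatorname{Re}Z)^{-1/2}(Y-Z)(Y+Z^*)^{-1}(\operatorname{Re}Z)^{1/2},\qquad \rho(Z,Y)=\|\Theta_Z(Y)\|.
$$

**Lemma 2.3.** *Let $\operatorname{Re}Z>0$ and $\operatorname{Re}Z'>0$.*

*(i) If $\operatorname{Re}Y\ge0$, then $\rho(Z,Y)\le\min\{1,\ \|(\operatorname{Re}Z)^{-1}\|\,\|Y-Z\|\}$.*

*(ii) We have $\rho(Z,Z')=\rho(Z',Z)$, and $\rho(Z,Y)\le\rho(Z,Z')+\rho(Z',Y)$ if $\operatorname{Re}Y\ge0$.*

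*(iii) If $Y$ is any matrix with $\operatorname{Re}Y\le d\operatorname{Re}Z$, where $0\le d<1$, then*
$$|\det(Y-Z)|\ge\Big(\frac{1-d}{1+d}\Big)^m|\det(Y+Z^*)|.$$

*Proof.* Put $F=I+(\operatorname{Re}Z)^{-1/2}(Y-Z)(\operatorname{Re}Z)^{-1/2}$. Then $\operatorname{Re}F=(\operatorname{Re}Z)^{-1/2}(\operatorname{Re}Y)(\operatorname{Re}Z)^{-1/2}$ and $\Theta_Z(Y)=(F-I)(F+I)^{-1}$. Moreover,

$$
\|(F-I)v\|^2=\|(F+I)v\|^2-4v^*(\operatorname{Re}F)v .
\tag{4}
$$

Together with $\|(F+I)^{-1}\|\le1$ for $\operatorname{Re}F\ge0$, this gives (i).

The Cayley transform $\Theta_Z$ maps $\{\operatorname{Re}Y>0\}$ biholomorphically onto the open unit ball and sends $Z$ to $0$. By the Schwarz lemma, $\rho(Z,Y)$ is therefore the supremum of the pseudo-hyperbolic distances of $f(Z)$ and $f(Y)$ over all holomorphic maps $f$ from this domain to the unit disc. This proves (ii) for $\operatorname{Re}Y>0$. If $\operatorname{Re}Y$ is singular, then $\rho(Z',Y)=1$ by (4), and the inequality is trivial.

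For (iii), let $\|v\|=1$ and $t=v^*(\operatorname{Re}F)v\le d$. If $t\le0$, then (4) gives $\|(F-I)v\|\ge\|(F+I)v\|$. If $t>0$, then $\|(F+I)v\|\ge1+t$, and (4) gives $\|(F-I)v\|\ge\frac{1-t}{1+t}\|(F+I)v\|$. Hence $(F-I)^*(F-I)\ge(\frac{1-d}{1+d})^2(F+I)^*(F+I)$, and we take determinants. ∎

A *band* is a set $\mathcal I=\{\omega\in\mathbb R:\omega_{\rm lo}\le|\omega|\le\omega_{\rm hi}\}$ with $0\le\omega_{\rm lo}<\omega_{\rm hi}$, so that $|\mathcal I|=2(\omega_{\rm hi}-\omega_{\rm lo})$. The *reflection error* of a ROM on $\mathcal I$ is the supremum of $\rho(H(i\omega),H_r(i\omega))$ over $\mathcal I$, with poles omitted. If $\operatorname{Re}H(i\omega)\ge aI$ on $\mathcal I$, it is at most $\|H-H_r\|_\infty/a$. Lower bounds for it therefore carry over to the $\mathcal H_\infty$ error.

## 3. Our approach

A large, weakly damped structure absorbs power over a whole band, because waves travel away from the port and fade before they return. A small model can imitate this only if its few states are strongly damped. A Galerkin projection with $X=I$, however, cannot increase the damping rate. We first turn this observation into a lower bound on $r$ and then show that interpolation attains it.

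### 3.1. A lower bound for all subspaces

We quantify the damping by a number $\gamma>0$ and a symmetric matrix $S_\gamma$ with

$$
W\le\begin{bmatrix}\gamma I&0\\0&S_\gamma\end{bmatrix}.
\tag{5}
$$

If $P=0$, we may take any $\gamma\ge\gamma_1$ and $S_\gamma=S$. In general, (5) holds for any $\gamma>\gamma_1$ with $S_\gamma=S+P^T(\gamma I-R)^{-1}P$. The matrix $S_\gamma$ represents the direct dissipation at the ports.

**Theorem 3.1.** *Let a pH system satisfy (5), and let $\mathcal I$ be a band on which $H(i\omega)$ is finite and $\operatorname{Re}H(i\omega)>0$. Assume that, for some $d\in[0,1)$, $\theta\ge0$ and $\ell\in[4\gamma,|\mathcal I|/4]$,*

$$
S_\gamma\le d\operatorname{Re}H(i\omega),\qquad \rho(H(i\omega),H(i\omega'))\le\theta
$$

*for all $\omega,\omega'\in\mathcal I$ with $|\omega-\omega'|\le\ell$. If $\Sigma(I,V)$ has reflection error at most $\varepsilon\in(0,1-\theta)$ on $\mathcal I$, then its order satisfies*

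$$
r\ \ge\ \frac{m(|\mathcal I|-4\ell)}{2\pi\gamma}\left[(1-2t)\log\frac1{\varepsilon+\theta}-2t-\log\frac{1+d}{1-d}\right],\qquad t=\sqrt{\gamma/\ell}.
\tag{6}
$$

*Proof.* We may assume $V^TV=I$. The ROM then has the form (1) and inherits (5). By (2), away from the eigenvalues of $A_r$,

$$
\operatorname{Re}H_r(s)\ge0\ \text{ for }\operatorname{Re}s\ge0,\qquad
\operatorname{Re}H_r(s)\le S_\gamma\ \text{ for }\operatorname{Re}s=-\gamma .
\tag{7}
$$

Fix $\omega_0$ with $[\omega_0-\ell,\omega_0+\ell]\subset\mathcal I$ and put $Z=H(i\omega_0)$. Define

$$
q(s)=\det(sI-A_r),\qquad q_-=q\det(H_r-Z),\qquad q_+=q\det(H_r+Z^*).
$$

The functions $q_\mp$ are the determinants of the reduced Rosenbrock matrix with $D$ replaced by $D-Z$ and $D+Z^*$, respectively. Hence they are polynomials. Neither $q$ nor $q_+$ vanishes in the open right half-plane. Let $c_d=(1-d)/(1+d)$. Lemma 2.3, (7) and continuity give

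$$
\begin{aligned}
|q_-(i\omega)|&\le|q_+(i\omega)| &&\text{for all }\omega,\\
|q_-(i\omega)|&\le(\varepsilon+\theta)^m|q_+(i\omega)| &&\text{for }|\omega-\omega_0|\le\ell,\\
|q_-(-\gamma+i\omega)|&\ge c_d^m\,|q_+(-\gamma+i\omega)| &&\text{for all }\omega.
\end{aligned}
\tag{8}
$$

In particular, $q_-\ne0$. To compare the two vertical lines, we define for a nonzero polynomial $f$, $x\in\mathbb R$ and $y>0$ the Poisson mean

$$
M_f(x,y)=\frac1\pi\int_{\mathbb R}\frac{y\,\log|f(x+i\omega)|}{y^2+(\omega-\omega_0)^2}\,d\omega .
$$

For $f(s)=s-z$, it equals $\frac12\log\big((y+|x-\operatorname{Re}z|)^2+(\omega_0-\operatorname{Im}z)^2\big)$. Factoring $f$ and using the triangle inequality, we obtain

$$
M_f(x,y)\le M_f(x',y+|x-x'|).
\tag{9}
$$

The same formula shows that $M_{q_+}(0,y)=\log|q_+(y+i\omega_0)|$.

Let $\delta=2\sqrt{\gamma\ell}\ge4\gamma$. For $y=\delta$, the window $|\omega-\omega_0|\le\ell$ has Poisson weight $1-\frac2\pi\arctan(2t)\ge1-2t$. Applying (9) and (8) alternately yields

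$$
\begin{aligned}
\log|q_+(\delta-2\gamma+i\omega_0)|
&\le M_{q_+}(-\gamma,\delta-\gamma)\\
&\le M_{q_-}(-\gamma,\delta-\gamma)-m\log c_d\\
&\le M_{q_-}(0,\delta)-m\log c_d\\
&\le\log|q_+(\delta+i\omega_0)|-m(1-2t)\log\tfrac1{\varepsilon+\theta}-m\log c_d .
\end{aligned}
\tag{10}
$$

Next, we replace $q_+$ by $q$, which does not depend on $\omega_0$. For $\operatorname{Re}s>0$, the eigenvalues of $H_r(s)+Z^*$ have positive real parts. With the principal matrix logarithm, $g=\exp\big(\frac1m\operatorname{tr}\log(H_r+Z^*)\big)$ is thus a holomorphic self-map of the right half-plane, and $q_+=qg^m$. The Schwarz-Pick lemma gives $|g'(s)|\le|g(s)|/\operatorname{Re}s$. Since $t\le\frac12$, it follows that

$$
\log\left|\frac{g(\delta+i\omega_0)}{g(\delta-2\gamma+i\omega_0)}\right|\le\log\frac{\delta}{\delta-2\gamma}=-\log(1-t)\le2t .
$$

Together with (10), this shows that $m$ times the bracket in (6) is at most

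$$
\varphi(\omega_0)=\log\left|\frac{q(\delta+i\omega_0)}{q(\delta-2\gamma+i\omega_0)}\right| .
$$

All $r$ roots of $q$ lie in the closed left half-plane, so $\varphi\ge0$ on $\mathbb R$. The identity $\int_{\mathbb R}\frac12\log\frac{a^2+\omega^2}{b^2+\omega^2}\,d\omega=\pi(a-b)$ for $a,b>0$ gives $\int_{\mathbb R}\varphi=2\pi\gamma r$. The permitted $\omega_0$ form a set of measure at least $|\mathcal I|-4\ell$, and integration over this set proves (6). ∎

### 3.2. Optimal interpolation

We now let the damping tend to zero. The state-space dimension may grow arbitrarily in this limit.

**Theorem 3.2.** *Fix $m$, a band $\mathcal I$, $\kappa\in[0,1]$ and $\varepsilon\in(0,1)$. Consider pH systems, indexed by a sequence $\gamma\to0$, with*

$$
P=0,\qquad S=0,\qquad \kappa\gamma I\le R\le\gamma I .
$$

*Assume that their transfer functions $H_\gamma$ converge uniformly on $i\mathcal I$ to a continuous function $H_0$ with $\operatorname{Re}H_0>0$. Let $r_\gamma$ be the smallest order of a ROM $\Sigma(I,V)$ with reflection error at most $\varepsilon$ on $\mathcal I$, and let $L=\frac{m|\mathcal I|}{2\pi}\log\frac1\varepsilon$.*

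*(i) It holds that $\liminf\gamma r_\gamma\ge L$.*

*(ii) If $\kappa>0$, then $\limsup\gamma r_\gamma\le L/\kappa$. This remains true if only interpolation at equispaced shifts on a vertical line is allowed.*

*In particular, for $R=\gamma I$,*

$$
r_\gamma=(1+o(1))\,\frac{m|\mathcal I|}{2\pi\gamma}\log\frac1\varepsilon .
\tag{11}
$$

*Proof.* (i) We apply Theorem 3.1 with $d=0$ and $\ell=\sqrt\gamma$, so that $t\to0$. By uniform convergence, uniform continuity of $H_0$ and Lemma 2.3(i), we may take $\theta\to0$.

(ii) Put $\eta=\kappa\gamma$ and fix $0<h<2\pi/\log(1/\varepsilon)$. Since the quotient below tends to $e^{-2\pi/h}$ for $b\to\infty$, there is $b>0$ with

$$
\frac{\cosh(\pi b/h)}{\sinh(\pi(b+2)/h)}<\varepsilon .
\tag{12}
$$

We choose the shifts $\sigma_j=\eta(b+ijh)$ for all $j\in\mathbb Z$ with $\operatorname{dist}(\eta jh,\mathcal I)\le\sqrt\eta$. They are closed under conjugation, so the columns of all matrices $(\sigma_jI-A)^{-1}B$ span a space with a real orthonormal basis $V$. Its dimension is at most $m\big((|\mathcal I|+4\sqrt\eta)/(\eta h)+2\big)$. As $h$ may approach $2\pi/\log(1/\varepsilon)$, it suffices to show that the transfer function $H_{\gamma,r}$ of $\Sigma(I,V)$ has reflection error at most $\varepsilon$ for small $\gamma$.

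Suppose that, along a subsequence, the error exceeds $\varepsilon$ at points $\omega_\gamma\in\mathcal I$. Write $\omega_\gamma=\eta(j_\gamma h+y_\gamma)$ with $j_\gamma\in\mathbb Z$ and $y_\gamma\in[0,h)$. We may assume $\omega_\gamma\to\omega_0$ and $y_\gamma\to y$. With $Z=H_0(i\omega_0)$, define

$$
f_\gamma(z)=\Theta_Z\big(H_\gamma(\eta(z+ij_\gamma h))\big),\qquad
g_\gamma(z)=\Theta_Z\big(H_{\gamma,r}(\eta(z+ij_\gamma h))\big).
$$

Both $R$ and $V^TRV$ are bounded below by $\eta I$. By (2), the functions $f_\gamma$ and $g_\gamma$ are holomorphic with norm at most one for $\operatorname{Re}z>-1$. By Montel's theorem, we may assume that they converge locally uniformly to $f$ and $g$.

The uniform convergence on $i\mathcal I$ shows that $f$ vanishes on a half-line of the imaginary axis, even if $\omega_0$ is an endpoint of $\mathcal I$. Hence $f=0$. For fixed $j$ and small $\gamma$, the point $\sigma_{j_\gamma+j}$ is a shift, so $g(b+ijh)=f(b+ijh)=0$ for all $j\in\mathbb Z$. Dividing $g$ by the corresponding Blaschke factors of the half-plane $\operatorname{Re}z>-1$ and using the product expansion of $\sinh$, we find

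$$
\|g(iy)\|\le\prod_{j\in\mathbb Z}\frac{|b+i(y-jh)|}{|b+2+i(y-jh)|}
=\left|\frac{\sinh(\pi(b+iy)/h)}{\sinh(\pi(b+2+iy)/h)}\right|<\varepsilon
$$

by (12). On the other hand, Lemma 2.3(ii) gives

$$
\varepsilon<\rho(H_\gamma(i\omega_\gamma),H_{\gamma,r}(i\omega_\gamma))\le\|f_\gamma(iy_\gamma)\|+\|g_\gamma(iy_\gamma)\|\to\|g(iy)\|,
$$

which is a contradiction. ∎

**Example 3.3.** A normalized RCL ladder with equal loss rates in all elements has $A=J-\gamma I$, $B=C^T=e_1$ and $D=0$. Here, the nonzero entries of $J$ are $J_{j+1,j}=-J_{j,j+1}=\frac12$. Its continued fraction evaluates to

$$
H(s)=2\zeta\,\frac{1-(-\zeta^2)^n}{1-(-\zeta^2)^{n+1}},\qquad \zeta=e^{-\operatorname{arsinh}(s+\gamma)},
$$

and $|\zeta|\le e^{-\operatorname{arsinh}\gamma}$ on the imaginary axis. If $\gamma\to0$ and $n\gamma\to\infty$, then $H(i\omega)\to2(\sqrt{1-\omega^2}-i\omega)$ uniformly on $[-1,1]$. Hence (11) holds on every band with $\omega_{\rm hi}<1$.

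### 3.3. Discussion

The growth of $r_\gamma$ is not caused by a complicated transfer function. By uniform convergence, one fixed member of the family in Theorem 3.2 approximates all later members with reflection error at most $\varepsilon$. Accurate pH models of *bounded* order therefore exist for every such family, but projection with the given Hamiltonian cannot produce them.

The bound also does not depend on how $V$ is found. IRKA-PH satisfies only some of the $\mathcal H_2$ optimality conditions [9], but in the present regime no better optimization of the subspace can close the gap. For $R=\gamma I$, equispaced shifts are already asymptotically optimal among all subspaces.

Two limitations should be noted. First, the feedthrough perturbation in [12, Section 4.3] adds dissipation after the projection and is not covered. Second, a single strong resistor makes $\gamma_1$ large and (6) weak. The bounds in Section 4.2 involve sums of damping rates and are less sensitive to this.

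## 4. Low-rank and sparse Hamiltonians

By Section 3, a useful Hamiltonian has to make the system appear strongly damped on the chosen subspace. We now examine what this costs. Throughout this section, $A$ is asymptotically stable and errors are measured in the $\mathcal H_\infty$ norm.

### 4.1. The total damping of a reduced model

With $\mathcal D=-(A^TX+XA)\ge0$, we define the *total damping* of $\Sigma(X,V)$ as

$$
\tau=-\operatorname{tr}(E_r^{-1}A_r)=\tfrac12\operatorname{tr}\big((V^TXV)^{-1}V^T\mathcal DV\big).
\tag{13}
$$

For $\varepsilon>0$, we compare it with the *effective bandwidth*

$$
\beta(\varepsilon)=\frac{1}{4\pi(\|H-D\|_\infty+\varepsilon)^2}\int_{\mathbb R}\max\{\|H(i\omega)-D\|-\varepsilon,\,0\}^2\,d\omega,
$$

which depends on the transfer function only.

**Lemma 4.1.** *If $\Sigma(X,V)$ satisfies $\|H-H_r\|_\infty\le\varepsilon$, then $\tau\ge\beta(\varepsilon)$.*

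*Proof.* The function $f=H_r-D$ is stable and strictly proper. If $f=0$, then $\beta(\varepsilon)=0$. Otherwise, take a minimal realization $(A_0,B_0,C_0)$ of $f$ with controllability Gramian $I$, so that $\|B_0\|_F^2=-2\operatorname{tr}A_0$. The eigenvalues of $A_0$ are among those of $E_r^{-1}A_r$, counted with multiplicity, and the latter have nonpositive real parts. Hence $\|B_0\|_F^2\le2\tau$.

The norm of the observability Gramian $Q_0$ is the squared Hankel norm of $f$, which is at most $\|f\|_\infty^2$ [16]. Therefore

$$
\|f\|_2^2=\operatorname{tr}(B_0^TQ_0B_0)\le2\tau\|f\|_\infty^2 .
$$

The claim follows from $\|f-(H-D)\|_\infty\le\varepsilon$. ∎

**Lemma 4.2.** *Let $\mathcal U\supset\operatorname{range}(V)$ be a subspace of dimension $k$, and let $A_{\mathcal U}$ be the orthogonal compression of $A$ to $\mathcal U$. Let $X_{\mathcal U}\ge0$ be a symmetric operator on $\mathcal U$ with $A_{\mathcal U}^TX_{\mathcal U}+X_{\mathcal U}A_{\mathcal U}\le0$ and $V^TX_{\mathcal U}V>0$. Then*

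$$
-\operatorname{tr}\big((V^TX_{\mathcal U}V)^{-1}V^TX_{\mathcal U}A_{\mathcal U}V\big)\le\gamma_1+\dots+\gamma_k .
$$

*Proof.* Adding a positive multiple of the identity to $X_{\mathcal U}$ preserves the assumptions, so by continuity we may assume $X_{\mathcal U}>0$. Put $\mathcal D_{\mathcal U}=-(A_{\mathcal U}^TX_{\mathcal U}+X_{\mathcal U}A_{\mathcal U})\ge0$. Since $V(V^TX_{\mathcal U}V)^{-1}V^T\le X_{\mathcal U}^{-1}$ on $\mathcal U$, the left-hand side is at most

$$
\tfrac12\operatorname{tr}(X_{\mathcal U}^{-1}\mathcal D_{\mathcal U})=-\operatorname{tr}A_{\mathcal U}.
$$

This is the trace of the compression of $R$ to $\mathcal U$, which is at most the sum of the $k$ largest eigenvalues of $R$. ∎

### 4.2. Low-rank and implicitly given Hamiltonians

To form $\Sigma(X,V)$, only the test basis $\widetilde V=XV$ is needed. One may therefore hope to obtain $\widetilde V$ from a few sparse solves without ever storing $X$. A product with $A$ or $A^T$, or a shifted solve with either matrix, reveals a pair $(z,Az)$ or $(z,A^Tz)$ of real vectors, or two such pairs in complex arithmetic.

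We say that $N$ such pairs *certify* $(V,\widetilde V)$ if the following holds: every pH system $(A',B,C,D)$ that agrees with these pairs and has damping rates at most $\gamma_1$ has an admissible $X'$ with $\widetilde V=X'V$ and $V^TX'V>0$. The pairs may have been chosen adaptively. For instance, $(V,V)$ is certified with $N=0$.

**Theorem 4.3.** *Let $\Sigma(X,V)$ have order $r$ and satisfy $\|H-H_r\|_\infty\le\varepsilon$.*

*(i) If $X=\alpha I+Y$ with $\alpha\in\mathbb R$ and $\operatorname{rank}Y\le p$, then $\gamma_1+\dots+\gamma_{r+p}\ge\beta(\varepsilon)$. In particular, $r+p\ge\beta(\varepsilon)/\gamma_1$.*

*(ii) If $N$ pairs certify $(V,XV)$, then $\gamma_1+\dots+\gamma_{2(N+m+r)}\ge\beta(\varepsilon)$.*

*Proof.* (i) The space $\mathcal U=\operatorname{range}(V)+\operatorname{range}(Y)$ is invariant under the symmetric matrix $X$. Let $X_{\mathcal U}$ be the restriction of $X$ to it. Then $A_{\mathcal U}^TX_{\mathcal U}+X_{\mathcal U}A_{\mathcal U}$ is the compression of $-\mathcal D$, and $V^TX_{\mathcal U}A_{\mathcal U}V=A_r$. Lemmas 4.1 and 4.2 give the claim.

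(ii) Let $\mathcal U$ be spanned by the $2N$ known vectors and the columns of $B$, $C^T$, $V$ and $\widetilde V=XV$. With the orthogonal projector $\Pi$ onto $\mathcal U$, define

$$
A'=\Pi A\Pi-\gamma_1(I-\Pi).
$$

This matrix agrees with all known pairs. Since $P=(C^T-B)/2$ has its range in $\mathcal U$, the system $(A',B,C,D)$ is pH, and its damping rates are at most $\gamma_1$. It therefore has an admissible $X'$ with $\widetilde V=X'V$.

The space $\mathcal U$ is invariant under $A'$, which acts on it as $A_{\mathcal U}$. Hence the compression $X_{\mathcal U}$ of $X'$ satisfies the assumptions of Lemma 4.2. Finally,

$$
E_r=\widetilde V^TV=V^TX_{\mathcal U}V,\qquad A_r=\widetilde V^TAV=\widetilde V^TA'V=V^TX_{\mathcal U}A_{\mathcal U}V,
$$

so Lemmas 4.1 and 4.2 apply again. ∎

Part (i) includes Hamiltonians of low rank, for which $\alpha=0$. The next result shows that admissible matrices of weakly damped broadband systems are not even close in norm to matrices of low rank.

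**Lemma 4.4.** *Let $P=0$ and $B\ne0$. Then every admissible $X$ has at least*

$$
\frac{\|H-D\|_2^2}{16\,\gamma_1\|H-D\|_\infty^2}\quad\text{eigenvalues larger than}\quad\frac{\|H-D\|_2^2}{4\|H\|_\infty\|B\|_F^2}.
$$

*Proof.* Since $C=B^T$, the Gramian $Q=\mathcal O^*\mathcal O$ solves $A^TQ+QA=-BB^T$. The identity is admissible for $(A,B,C,0)$, so Lemma 2.2(i) gives $\|Q\|\le2\|H-D\|_\infty$.

Let $\Pi$ be the spectral projector of $Q$ for the eigenvalues larger than $\lambda=\|H-D\|_2^2/(2\|B\|_F^2)$, and let $k$ be its rank. As $\Pi Q$ is symmetric, the Lyapunov equation yields $\|\Pi B\|_F^2=2\operatorname{tr}(\Pi QR)\le2\gamma_1k\|Q\|$. Consequently,

$$
\|H-D\|_2^2=\operatorname{tr}(B^TQB)\le\|Q\|\,\|\Pi B\|_F^2+\lambda\|B\|_F^2
\le8\gamma_1k\|H-D\|_\infty^2+\tfrac12\|H-D\|_2^2 .
$$

This is the asserted bound on $k$, and $X\ge Q/(2\|H\|_\infty)$ completes the proof. ∎

### 4.3. Sparse plus low-rank Hamiltonians

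Unlike rank, sparsity depends on the coordinates. We consider networks of decoupled resonators,

$$
A=\operatorname{diag}\left(\begin{bmatrix}-\gamma&\omega_j\\-\omega_j&-\gamma\end{bmatrix}\right)_{j=1}^{n/2},\qquad\gamma>0 .
\tag{14}
$$

We use the mean value theorem of Montgomery and Vaughan [11]. It states that, if real numbers $\lambda_j$ have mutual distances at least $h$, then

$$
\left|\int_{t_0}^{t_0+T}\Big|\sum_ja_je^{i\lambda_jt}\Big|^2dt-T\sum_j|a_j|^2\right|\le\frac{2\pi}h\sum_j|a_j|^2 .
\tag{15}
$$

Summing over coordinates extends (15) to vectors $a_j$. We also borrow from the theory of matrix rigidity the idea of passing to submatrices that a sparse matrix leaves untouched; see [8].

**Theorem 4.5.** *Let a pH system have the form (14), where the $n$ numbers $\pm\omega_j$ have mutual distances at least $h>0$. Put $\mu=\max\{1,4\pi\gamma/h\}$. Let $X=X_{\rm s}+X_{\rm l}$ be admissible, where both terms are symmetric, $X_{\rm s}$ has at most $wn$ nonzero entries with $w\ge1$, and $\operatorname{rank}X_{\rm l}\le p$. If $\Sigma(X,V)$ has order $r$ and $\|H-H_r\|_\infty\le\varepsilon$, then*

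$$
w(r+p)\ \ge\ \frac{\beta(\varepsilon)^2}{784\,e^{4\mu}\,\gamma^2n}.
$$

*Proof.* By Lemma 4.1, it suffices to show that

$$
\tau\le28\,e^{2\mu}\gamma\sqrt{wn(r+p)} .
\tag{16}
$$

Lemma 4.2 gives $\tau\le\gamma n$, so we may assume $r+p\le wn$. We use only $X\ge0$, $\mathcal D\ge0$, the rank of $X_{\rm l}$ and the number of off-diagonal entries of $X_{\rm s}$. Adding a small multiple of $I$ and passing to the limit, we may therefore assume $X>0$. We proceed in three steps.

First, we normalize. A block diagonal unitary transformation brings $A$ to the form $J-\gamma I$, where $J$ is diagonal with entries $\pm i\omega_j$. Afterwards, $X_{\rm s}$ has at most $4wn$ nonzero off-diagonal entries. A positive diagonal change of coordinates commutes with $A$ and preserves $\tau$, ranks and sparsity patterns. We may thus assume that all $X_{jj}=1$. Then

$$
\mathcal D=2\gamma X+K,\qquad K=JX-XJ,\qquad K_{jj}=0,\qquad\mathcal D_{jj}=2\gamma .
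$$

Second, we show that $X$ is well conditioned. The Lyapunov equation gives

$$
x^*Xx=\int_0^\infty e^{-2\gamma t}\|\mathcal D^{1/2}e^{tJ}x\|^2\,dt .
$$

Let $T=\mu/\gamma\ge4\pi/h$. We apply (15) with $a_j=x_j\mathcal D^{1/2}e_j$, for which $\sum_j\|a_j\|^2=2\gamma\|x\|^2$. The integral of $\|\mathcal D^{1/2}e^{tJ}x\|^2$ over any interval of length $T$ then lies between $\mu\|x\|^2$ and $3\mu\|x\|^2$. Hence

$$
c_1I\le X\le c_2I,\qquad c_1=\mu e^{-2\mu},\quad c_2=\frac{3\mu}{1-e^{-2\mu}} .
$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\mathcal D^{1/2}V)$, and put $\mathcal D_1=\mathcal D^{1/2}\Pi\mathcal D^{1/2}$. Then $0\le\mathcal D_1\le\mathcal D$, $\operatorname{rank}\mathcal D_1\le r$ and $V^*\mathcal D_1V=V^*\mathcal DV$. From (13), we obtain

$$
\tau\le\tfrac12\operatorname{tr}(X^{-1}\mathcal D_1)\le\frac{\operatorname{tr}\mathcal D_1}{2c_1}.
\tag{17}
$$

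Third, we bound this trace. Join two distinct indices if the corresponding entry of $X_{\rm s}$ is nonzero, and let $k\ge1$ be an integer. At most $4wn/k$ indices have degree at least $k$. Each of them contributes at most $2\gamma$ to $\operatorname{tr}\mathcal D_1$.

A greedy colouring splits the other indices into at most $k$ sets without internal edges. Let $\mathcal J$ be one of them, and denote principal submatrices by $[\mathcal J]$. The matrix $X_{\rm s}[\mathcal J]$ is diagonal and commutes with $J[\mathcal J]$. Thus $K[\mathcal J]$ is the commutator of $J[\mathcal J]$ and $X_{\rm l}[\mathcal J]$, and it has rank at most $2p$. The Hermitian matrix

$$
\mathcal D_1[\mathcal J]-K[\mathcal J]\ \le\ \mathcal D[\mathcal J]-K[\mathcal J]=2\gamma X[\mathcal J]\ \le\ 2\gamma c_2I
$$

therefore has rank at most $r+2p$. Since $K[\mathcal J]$ has trace zero, it follows that $\operatorname{tr}\mathcal D_1[\mathcal J]\le2\gamma c_2(r+2p)$. Summing all contributions in (17) gives

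$$
\tau\le\frac{\gamma}{c_1}\Big(c_2k(r+2p)+\frac{4wn}{k}\Big).
$$

We choose $k=\lceil\sqrt{wn/(r+p)}\,\rceil\le2\sqrt{wn/(r+p)}$. As $c_2\ge1$, this yields $\tau\le8(c_2/c_1)\gamma\sqrt{wn(r+p)}$. Finally, $8c_2/c_1\le24e^{2\mu}/(1-e^{-2})<28e^{2\mu}$, which proves (16). ∎

### 4.4. The minimal solution

The situation is different for $X_-$. The reason is that its interpolatory ROMs depend on the transfer function alone and not on the damping rates.

**Lemma 4.6.** *Let $\widehat H$ have an asymptotically stable minimal realization $(\widehat A,\widehat B,\widehat C,D)$ of order $r$, with $\operatorname{Re}\widehat H(i\omega)\ge aI$ for some $a>0$ and all $\omega$. Choose $\sigma_j>0$ and $b_j\in\mathbb R^m$ such that the $r$ vectors $(\sigma_jI-\widehat A)^{-1}\widehat Bb_j$ are linearly independent. Then there are $\delta_0,C_0>0$ with the following property. For every asymptotically stable pH system with feedthrough $D$ and*

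$$
\delta=\|H-\widehat H\|_\infty+\|H-\widehat H\|_2\le\delta_0,
$$

*the matrix $V$ with columns $v_j=(\sigma_jI-A)^{-1}Bb_j$ satisfies $V^TX_-V>0$, and $\Sigma(X_-,V)$ has error $\|H-H_r\|_\infty\le C_0\delta$.*

*Proof.* Let $\delta_0\le a/2$, so that $\mathcal T+\mathcal T^*\ge aI$ and Lemma 2.2(ii) applies. With the impulse response $\psi(t)=Ce^{tA}B$, we have $\mathcal OB=\psi$ and

$$
(\mathcal Ov_j)(t)=\int_0^\infty e^{-\sigma_jt'}\psi(t+t')b_j\,dt',\qquad Av_j=\sigma_jv_j-Bb_j,\qquad Cv_j=(H(\sigma_j)-D)b_j .
$$

Thus $\mathcal OB$, $\mathcal OV$, $\mathcal OAV$, $CV$ and $(\mathcal T+\mathcal T^*)^{-1}$ are determined by $H$. They differ in norm by $O(\delta)$ from their counterparts for $\widehat H$, with constants that depend only on $\widehat H$ and the interpolation data. By the formula for $X_-$, the same is true of $E_r$, $A_r$, $B_r$ and $C_r$.

For $\widehat H$, the matrix $V$ is square and nonsingular, and $X_-$ is positive definite by observability. The reduced matrices then form an asymptotically stable realization of $\widehat H$ with $E_r>0$. Near such a realization, $E_r$ stays positive definite, and the transfer function is a Lipschitz function of the matrices in the $\mathcal H_\infty$ norm. Hence $\|H_r-\widehat H\|_\infty=O(\delta)$ for sufficiently small $\delta_0$, and the claim follows. ∎

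## 5. Application to an RCL network

We now combine the results for one explicit circuit. Let $n$ be even and $M\ge1$. We take $A$ as in (14) with

$$
\gamma=\frac Mn,\qquad\omega_j=\tan\frac{\pi(j-\frac12)}n,\qquad B=C^T=\sqrt{\tfrac2n}\,(1,0,1,0,\dots,1,0)^T,\qquad D=1 .
\tag{18}
$$

This is a unit resistor in series with $n/2$ parallel resonant circuits. The $j$-th of them has capacitance $n/2$ and inductance $2/(n\omega_j^2)$, and both elements have loss rate $\gamma$. The states are the scaled capacitor voltages and inductor currents. The realization is minimal and pH with $R=\gamma I$, $P=0$ and $S=1$, and its matrices have $O(n)$ nonzero entries.

**Theorem 5.1.** *For every $\varepsilon\in(0,\frac14]$, there are $M\ge1$ and $c>0$ such that the network (18) has the following properties for all sufficiently large even $n$.*

*(i) With $v=(I-A)^{-1}B$, the first-order ROM $\Sigma(X_-,v)$ has $\mathcal H_\infty$ error at most $\varepsilon$.*

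*(ii) Let an admissible $X$ be the sum of a symmetric matrix with at most $wn$ nonzero entries, $w\ge1$, and a symmetric matrix of rank at most $p$. Then every ROM $\Sigma(X,V)$ with $\mathcal H_\infty$ error at most $\frac14$ satisfies*

$$
w(r+p)\ge cn .
$$

*(iii) If $N$ pairs certify $(V,XV)$ for a ROM $\Sigma(X,V)$ with $\mathcal H_\infty$ error at most $\frac14$, then $N+r\ge cn$.*

*(iv) We have $\|X_-\|\le1$, and $\|X_--Y\|>1/144$ for every matrix $Y$ of rank less than $cn$.*

*Proof.* We first show that $H$ is close to $\widehat H(s)=1+1/(s+1)$. Let $\nu_n$ be the uniform probability measure on the points $\pm\omega_j$, and let $d\nu=dt/(\pi(1+t^2))$. For $\operatorname{Re}s>0$,

$$
H(s)=1+\int\frac{d\nu_n(t)}{s+\gamma-it},\qquad \frac1{s+1}=\int\frac{d\nu(t)}{s-it}.
$$

The points $\pm\omega_j$ are the quantiles of $\nu$ at the levels $(k-\frac12)/n$, $k=1,\dots,n$. The two distribution functions therefore differ by at most $1/(2n)$. For $\phi(s)=\int(s-it)^{-1}d(\nu_n-\nu)(t)$, integration by parts gives

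$$
|\phi(s)|\le\frac1{2n}\int_{\mathbb R}\frac{dt}{|s-it|^2}=\frac{\pi}{2n\operatorname{Re}s}.
$$

Hence $\|\phi(\cdot+\gamma)\|_\infty\le\pi/(2M)$. Computing the $L^2$ norm of the impulse response, we also find

$$
\|\phi(\cdot+\gamma)\|_2^2=\int\phi(2\gamma+it)\,d(\nu_n-\nu)(t)\le\frac{\pi}{2M}.
$$

The function $1/(s+1+\gamma)-1/(s+1)$ has norm at most $\gamma$ in both spaces. Altogether,

$$
\delta=\|H-\widehat H\|_\infty+\|H-\widehat H\|_2\le\frac\pi{2M}+\sqrt{\frac\pi{2M}}+\frac{2M}n .
$$

Let $\delta_0$ and $C_0$ be the constants of Lemma 4.6 for $\widehat H$ and $\sigma_1=b_1=1$. We fix $M$ so large that $\delta\le\min\{\delta_0,\varepsilon/C_0,\frac14\}$ for all large $n$. This proves (i).

Since $\delta\le\frac14$, we have $\|H-1\|_\infty\le\frac54$ and $|H(i\omega)-1|\ge\frac1{\sqrt2}-\frac14$ for $|\omega|\le1$. It follows that

$$
\beta(\tfrac14)\ge\frac{2\,(1/5)^2}{4\pi\,(3/2)^2}>\frac1{400},\qquad\|H-1\|_2^2>\frac1{16}.
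$$

The numbers $\pm\omega_j$ have mutual distances at least $\pi/n$, so Theorem 4.5 applies with $\mu=4M$. It gives

$$
w(r+p)\ge\frac{n}{784\cdot400^2\,M^2e^{16M}},
$$

which is (ii). Theorem 4.3(ii) gives $2(N+1+r)M/n\ge1/400$, which implies (iii) because $r\ge1$.

Finally, $X_-\le I$ since $I$ is admissible. With $\|B\|_F=1$ and $\|H\|_\infty\le\frac94$, Lemma 4.4 shows that at least $n/(400M)$ eigenvalues of $X_-$ exceed $1/144$. This proves (iv), and we take $c$ as the smallest of the three constants. ∎

Table 1 summarizes the outcome. Up to its constant, the bound in (ii) is attained at both ends, by $X=I$ with $r=n$ and by $X=X_-$ with $r=1$. The constant we obtain is very small, so (ii) is a statement about growth in $n$.

| Hamiltonian | Order for $\mathcal H_\infty$ error at most $1/4$ |
|---|---|
| physical energy | $r\ge cn$ |
| multiple of the physical energy plus rank $p$ | $r\ge cn-p$ |
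| $wn$ nonzero entries plus rank $p$ | $r\ge cn/w-p$ |
| known through $N$ certifying pairs | $r\ge cn-N$ |
| minimal solution $X_-$ | $r=1$ suffices |

*Table 1. Galerkin projection of the network (18) with different admissible Hamiltonians.*

**Remark 2.** Admissibility cannot be dropped in (ii). The rank-one matrix $X_-vv^TX_-/(v^TX_-v)$ produces the same ROM as $X_-$ on the span of $v$. Forming it requires the test vector $X_-v$, however, and by (iii) this vector cannot be certified with $o(n)$ products and solves.

## 6. Conclusion

A Galerkin projection with the given Hamiltonian cannot increase the damping rate of a pH system. For weakly damped systems that absorb power smoothly over a band, this forces a large reduced order, which we determined asymptotically exactly in the case of uniform damping. In this regime, a change of the Hamiltonian cannot be replaced by a better choice of shifts or subspaces. The minimal KYP solution removes the obstruction for the network in Section 5, but none of its admissible sparse plus low-rank substitutes does.

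Our results do not exclude useful sparse Hamiltonians for particular network topologies, or methods that exploit the entries of $A$ directly. They also leave open the exact constant for non-uniform damping. For general sparse models, they suggest establishing passivity on the level of the ROM instead of inheriting it from a KYP solution of the FOM.

## References

[1] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[2] T. Breiten, R. Morandin and P. Schulze, Error bounds for port-Hamiltonian model and controller reduction based on system balancing, *Comput. Math. Appl.* 116 (2022), pp. 100–115.

[3] T. Breiten and B. Unger, Passivity preserving model reduction via spectral factorization, *Automatica* 142 (2022), 110368.

[4] M. V. Churilov, Sharp passive broadband limits for multiresonator quantum memories, arXiv:2607.10704, 2026.

[5] V. Druskin, R. Remis, M. Zaslavsky and J. Zimmerling, Compressing large-scale wave propagation models via phase-preconditioned rational Krylov subspaces, arXiv:1711.00942, 2017.

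[6] R. M. Fano, Theoretical limitations on the broadband matching of arbitrary impedances, *J. Franklin Inst.* 249 (1950), pp. 57–83 and 139–154.

[7] R. W. Freund, The SPRIM algorithm for structure-preserving order reduction of general RCL circuits, in *Model Reduction for Circuit Simulation*, Springer, 2011, pp. 25–52.

[8] J. Friedman, A note on matrix rigidity, *Combinatorica* 13 (1993), pp. 235–239.

[9] S. Gugercin, R. V. Polyuga, C. Beattie and A. van der Schaft, Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems, *Automatica* 48 (2012), pp. 1963–1974.

[10] V. Mehrmann and B. Unger, Control of port-Hamiltonian differential-algebraic systems and applications, *Acta Numer.* 32 (2023), pp. 395–515.

[11] H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, *J. London Math. Soc.* (2) 8 (1974), pp. 73–82.

[12] T. Moser and B. Lohmann, A Rosenbrock framework for tangential interpolation of port-Hamiltonian descriptor systems, arXiv:2210.16071, 2022.

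[13] A. Odabasioglu, M. Celik and L. T. Pileggi, PRIMA: Passive reduced-order interconnect macromodeling algorithm, *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.* 17 (1998), pp. 645–654.

[14] H. Sandberg, J.-C. Delvenne and J. C. Doyle, On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements, *IEEE Trans. Automat. Control* 56 (2011), pp. 293–308.

[15] J. C. Willems, Dissipative dynamical systems, Parts I and II, *Arch. Ration. Mech. Anal.* 45 (1972), pp. 321–393.

[16] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
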